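# Iterated logarithm and the limits of nested learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nested Bayesian learner switches on Fourier modes one at a time and gives each an independent prior. On targets drawn from a Gaussian field theory of unknown smoothness $\eta>1/2$, the usual Gaussian priors give an error of order $(\log N/N)^{1-1/2\eta}$ after $N$ samples. We construct one nested density learner whose posterior concentrates at the rate $(\log\log N/N)^{1-1/2\eta}$ for every such $\eta$. Its Occam factor on $K$-parameter targets is still at most $(K/2)\log N+O(1)$. We then show that the iterated logarithm cannot be removed. If the active modes have independent priors that depend neither on $N$ nor on which other modes are active, then for Lebesgue-almost every $\eta$ the posterior does not concentrate at any faster rate. In the white noise version of the problem, and again for almost every $\eta$, we find the best possible constant in the upper limit of the average learning curve.

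## 1 Introduction

An organism should learn a simple environment quickly and still be able to learn a complicated one. It does not know in advance which it faces, or how many observations it will get. Nemenman (2005) argued that nested learners meet these demands well. On a target with finitely many parameters, they are much faster than the Quantum Field Theory (QFT) learner of Bialek et al. (1996). On a QFT target, he estimated that they lose only a power of $\log N$, and he left the exact form of this loss in doubt. We ask how small the loss can be made.

Statisticians call nested priors *sieve priors* (Zhao, 2000; Shen and Wasserman, 2001). The standard adaptive rates for them contain the same logarithm (Rivoirard and Rousseau, 2012; Arbel et al., 2013; Norets and Stenborg Petterson, 2026), and it is known to be real for particular priors (Gao and Zhou, 2016; Rousseau and Szabó, 2017). The adaptive rates for independent heavy-tailed coefficients also contain powers of $\log N$ (Agapiou and Castillo, 2024; Agapiou et al., 2026). Cai (2008) proved that a logarithmic loss is necessary, over Besov classes, for rules that estimate each coefficient separately. That does not cover nested learners, whose modes communicate through the model order. The loss does disappear for priors that couple whole blocks of modes (Hoffmann et al., 2015; Gao and Zhou, 2016). We know of no earlier improvement on the logarithm for unknown smoothness within the nested class, and of no lower bound for that class as a whole.

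We show that the best possible loss is a power of $\log\log N$. The lower bound allows arbitrary priors on the individual modes and an arbitrary prior on the set of active modes. Like the coding bound of Rissanen (1984), it holds outside a null set of parameters, here the smoothness exponents. The upper bound uses a density of the kind that Robbins (1970) introduced for sequential testing. It charges about $\log\log N$ per parameter, like the criterion of Hannan and Quinn (1979).

Section 2 defines the problem, and Section 3 states the results. The proofs are in the Appendices.

## 2 The basics

Let $e_1,e_2,\dots$ be the functions $\sqrt2\cos2\pi x,\ \sqrt2\sin2\pi x,\ \sqrt2\cos4\pi x,\dots$ on $[0,1)$. In the *density model*, we observe i.i.d. samples $x_1,\dots,x_N$ from $\bar Q=Q_{\bar\alpha}$, where

$$Q_\alpha(x)\propto\exp\Big[-\sum_{\mu\ge1}\alpha_\mu e_\mu(x)\Big].$$

In the *white noise model*, each sample is the sequence $\bar\alpha$ plus independent standard normal noise in every coordinate, and $Q_\alpha$ denotes the corresponding law. In both cases we write $D(\alpha)=D_{\rm KL}(\bar Q\|Q_\alpha)$. For white noise, $D(\alpha)=\frac12\|\alpha-\bar\alpha\|^2$.

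A *QFT target* with smoothness exponent $\eta>1/2$ and scale $\ell>0$ has independent coefficients $\bar\alpha_\mu\sim\mathcal N(0,\sigma_\mu^2)$, with

$$\sigma_\mu=\ell^{1/2-\eta}\,(2\pi\lceil\mu/2\rceil)^{-\eta}\sim s\,\mu^{-\eta},\qquad s=\ell^{1/2-\eta}\pi^{-\eta}.$$

We call a prior $\Pi$ a *selective learner* if it is generated as follows. A set $S$ of active modes is drawn from some law $P$. Then $\alpha_\mu$ is drawn from a law $p_\mu$, independently for each $\mu\in S$, and the other coefficients are set to zero. The laws $P$ and $p_\mu$ are arbitrary, except that they do not depend on $N$ and $p_\mu$ does not depend on $S$. If $S$ can be infinite, we require that almost surely $\alpha\in\ell_2$ and $Q_\alpha$ is normalizable. The learner is *nested* if $S=\{1,\dots,r\}$ for a random finite $r$. Every nested Fourier learner of Nemenman (2005) is of this form. Spike-and-slab priors and product priors that do not depend on $N$ are selective.

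Let $V(\epsilon)=\Pi(D\le\epsilon)$ be the integrated density of models around the target, and let

$$Z_N=\int\prod_{i\le N}\frac{Q_\alpha(x_i)}{\bar Q(x_i)}\,d\Pi(\alpha).$$

The exact and the annealed *Occam factors* are

$$\mathcal D(N)=E\log\frac1{Z_N},\qquad \mathcal D_a(N)=-\log\int e^{-ND}\,d\Pi .$$

Nemenman (2005), following Bialek et al. (2001), works with $\mathcal D_a$. Both are finite in our setting. For any trial law $\chi$,

$$\mathcal D(N)\le\mathcal D_a(N)\le D_{\rm KL}(\chi\|\Pi)+N\int D\,d\chi,\tag{1}$$

by Jensen's inequality and the Gibbs variational principle (see Haussler and Opper, 1997).

The *learning curve* $\Lambda(N)=\mathcal D(N+1)-\mathcal D(N)$ is the expected divergence between the target and the Bayesian prediction. The posterior *concentrates at the rate* $\epsilon'_N$ if $E\,\Pi(D>\omega_N\epsilon'_N\mid x_1,\dots,x_N)\to0$ for every $\omega_N\to\infty$.

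Throughout, $N$ is large and

$$L=\log\log N,\qquad R_N=(N/L)^{1/2\eta},\qquad \epsilon_N=(L/N)^{1-1/2\eta}.$$

Thus $\epsilon_N=R_N^{1-2\eta}$ and $N\epsilon_N=R_NL$. Constants $c,C>0$ may change from line to line and may depend on the learner and the target, but not on $N$.

## 3 How good can a nested learner be?

A rough count suggests the answer. Mode $\mu$ of a QFT target has size about $\mu^{-\eta}$. As $\eta$ runs over a unit interval, this size runs over about $\log\mu$ octaves, so $p_\mu$ can give a typical octave a mass of only about $1/\log\mu$. Each active mode then costs $\log\log\mu$, and independence makes every mode pay separately. Balancing the cost $RL$ of $R$ modes against the truncation error $NR^{1-2\eta}$ gives $R=R_N$. We now make this precise.

### 3.1 A better learner

Let $\Pi_*$ be the nested learner with $P(r)\propto e^{-4r}$, $r\ge1$, and with the same density for all modes,

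$$p(a)\propto\frac1{|a|\,(1+|a|)\,\lambda(a)\log^2\lambda(a)},\qquad \lambda(a)=\log\Big(e^e+\frac1{|a|}\Big).$$

It involves neither $\eta$, $\ell$, nor $N$. Call a target *$\eta$-regular* if $\sum\bar\alpha_\mu e_\mu$ converges uniformly and, for some $A<\infty$,

$$\sum_{\mu\le R}\mu^{2\eta}\bar\alpha_\mu^2\le AR\quad\text{for all }R.\tag{2}$$

Almost every QFT target is $\eta$-regular. Equation (2) follows from the law of large numbers, and uniform convergence holds for Gaussian Fourier series with $\eta>1/2$ (Kahane, 1985). Periodic log-densities of Hölder smoothness $\eta-\frac12$ are also $\eta$-regular.

**Theorem 1.** *In the density model, let $\eta>1/2$ and let the target be $\eta$-regular. Then $\Pi_*$ has $\mathcal D(N)\le\mathcal D_a(N)=O(N\epsilon_N)$, and its posterior concentrates at the rate $\epsilon_N$. If $\bar\alpha_\mu=0$ for all $\mu>K\ge1$, then $\mathcal D_a(N)\le\frac K2\log N+O(1)$.*

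### 3.2 The lower bound

**Theorem 2.** *In the density model, fix any selective learner. For Lebesgue-almost every $\eta>1/2$, every $\ell>0$, and almost every QFT target:*

*(a) $\limsup_N\mathcal D_a(N)/(N\epsilon_N)>0$.*

*(b) The posterior does not concentrate at any rate $o(\epsilon_N)$.*

*(c) If the learner is nested and $P(r>M)$ decays exponentially in $M$, then also $\limsup_N\mathcal D(N)/(N\epsilon_N)>0$ and $\limsup_N\Lambda(N)/\epsilon_N>0$.*

Some exponents have to be excluded. For any countable set of them, there is a nested learner with $\mathcal D_a=O(N^{1/2\eta})$ at each one (Appendix A).

The same proof applies to the Gaussian priors of Nemenman (2005), whose standard deviations are of order $\mu^{-\beta}$. If $0\le\beta<\eta$, then for any $P$, almost every QFT target, and all large $N$,

$$\mathcal D_a(N)\ge c\,N^{1/2\eta}(\log N)^{1-1/2\eta}.\tag{3}$$

So the logarithm in his estimate is real for those priors, and replacing them by $p$ is a strict improvement.

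### 3.3 The exact constant

For white noise, we can treat the exact learning curve of every selective learner. Let $\langle\Lambda(N)\rangle$ be its average over QFT targets, and put

$$C_*=\frac{\Gamma\big(\frac12+\frac1{2\eta}\big)}{(2\eta-1)\,\pi^{3/2}}\;\ell^{\,1/2\eta-1}.$$

**Theorem 3.** *In the white noise model:*

*(a) For every $\eta>1/2$ and $\ell>0$, the learner $\Pi_*$ has $\limsup_N\langle\Lambda(N)\rangle/\epsilon_N\le C_*$.*

*(b) Every selective learner has $\limsup_N\langle\Lambda(N)\rangle/\epsilon_N\ge C_*$ for Lebesgue-almost every $\eta>1/2$ and every $\ell>0$.*

In this sense, the best nested learning curve is

$$\frac{\Gamma\big(\frac12+\frac1{2\eta}\big)}{(2\eta-1)\,\pi^{3/2}}\left(\frac{\log\log N}{N\ell}\right)^{1-1/2\eta}.$$

Choosing a different prior for each mode, or activating modes in any other pattern, does not improve it at almost any $\eta$.

## 4 Discussion

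The case for nested learners is stronger than the Gaussian examples suggest. One fixed learner keeps the parametric Occam factor on simple targets and comes within a power of $\log\log N$ of the QFT rate on complicated ones. The remaining gap is structural. Knowing which modes are active says too little about how large they are. A learner that closes the gap for a continuum of exponents must share information about amplitudes among modes, as block priors do, or must change its prior with $N$.

The results have limits. They are asymptotic, and an iterated logarithm is unlikely to be resolved in an experiment. The lower bounds in Theorems 2 and 3 hold along a subsequence of sample sizes. The exact constant and the upper bound on $\Lambda$ at each $N$ are proved only for white noise. In the density model, we prove the lower bound on the exact $\mathcal D$ and $\Lambda$ only under the tail condition in Theorem 2(c).

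## Appendix A. The learner $\Pi_*$ in the density model

**The rescaled prior.** Put $u_\mu=\sqrt N\alpha_\mu$ and $t_\mu=\sqrt N\bar\alpha_\mu$. An active $u_\mu$ has the density $q(u)=N^{-1/2}p(u/\sqrt N)$, which satisfies

$$q(u)\ge\frac{c\,e^{-L}}{L^2(1+|u|)^2}\ \ \text{for all }u,\qquad q(u)\le Ce^{-L}\ \ \text{for }|u|\ge1,\qquad\int_{-1}^1q\ge\frac c{L^2}.\tag{4}$$

For the first bound, $\lambda(u/\sqrt N)\le\log N+\log_+(1/|u|)$, and $|u|(1+\log(1/|u|))^3$ is bounded for $|u|\le1$. For the second, $\lambda\ge\frac14\log N$ when $|u|\le N^{1/4}$, and $q\le CN^{-1/4}$ otherwise. For the third, integrate over $1/N\le u\le1$, where $\lambda\le2\log N$.

**The Occam factor.** Let $R=\lceil R_N\rceil$. In Eq. (1), let $\chi$ have $r=R$ and independent $u_\mu$, uniform on $[t_\mu-1,t_\mu+1]$. By Eq. (4),

$$D_{\rm KL}(\chi\|\Pi_*)\le CRL+\sum_{\mu\le R}\log(1+t_\mu^2).$$

We have $\log(1+t_\mu^2)\le t_\mu^2(\mu/R)^{2\eta}+2\eta\log(R/\mu)$. By Eq. (2), the sum is therefore at most $ANR^{1-2\eta}+2\eta R=O(RL)$.

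Let $g=\log(\bar Q/Q_\alpha)$, and let a tilde denote centering under $\bar Q$. Then $D=\log\int\bar Qe^{-\tilde g}$. Under $\chi$,

$$\tilde g=N^{-1/2}\sum_{\mu\le R}(u_\mu-t_\mu)\tilde e_\mu-\tilde\tau_R,\qquad\tau_R=\sum_{\mu>R}\bar\alpha_\mu e_\mu .$$

Summing Eq. (2) over dyadic blocks gives $\|\tau_R\|_2^2\le CR^{1-2\eta}$, and $\|\tau_R\|_\infty$ is bounded uniformly in $R$. Since $|\tilde e_\mu|\le2\sqrt2$, Jensen's inequality and Hoeffding's lemma give

$$\int D\,d\chi\le\frac{4R}N+\log\int\bar Qe^{\tilde\tau_R}\le\frac{4R}N+CR^{1-2\eta}.$$

Hence $\mathcal D_a=O(RL)=O(N\epsilon_N)$.

For a $K$-parameter target, take $R=K$ instead. Then $\tau_R=0$, and $q\ge cN^{-1/2}$ on the support of $\chi$. This gives $\mathcal D_a\le\frac K2\log N+O(1)$.

For the countable set of exponents in Section 3.2, keep $P$ and use $p_\mu=\sum_{k\ge1}2^{-k}\mathcal N(0,\mu^{-2\eta_k})$. At $\eta=\eta_k$, take $R=\lceil N^{1/2\eta}\rceil$. Mode $\mu$ contributes at most $C[1+\log(R/\mu)+t_\mu^2(\mu/R)^{2\eta}]$ to $D_{\rm KL}(\chi\|\Pi)$, so $\mathcal D_a=O(R)$.

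**The likelihood.** For any prior, $E(\log Z_N)_+\le EZ_N\le1$. Equation (1) and Markov's inequality then give

$$\Pr\{\log(1/Z_N)>(\mathcal D_a(N)+1)/\zeta\}\le\zeta,\qquad 0<\zeta<1.\tag{5}$$

We also need a bound in the other direction. Write $Q_{\min}=\min\bar Q>0$.

**Lemma 1.** *Let the target be $\eta$-regular. Fix $\kappa>0$ and $0<\zeta<1$, and put $M=\lceil\kappa N\epsilon_N\rceil$. For large $N$, with probability at least $1-\zeta$, every $\alpha$ supported on $\{1,\dots,M\}$ satisfies*

$$\sum_i\log\frac{Q_\alpha(x_i)}{\bar Q(x_i)}\le-\frac N2D(\alpha)+\Big(1+\frac8{\zeta Q_{\min}}\Big)M .$$

*Proof.* Put $\xi_\mu=N^{-1}\sum_i\tilde e_\mu(x_i)$ and $\Xi=\sum_{\mu\le M}\xi_\mu e_\mu$. The left side equals

$$-ND-N\int\Xi g+\sum_i\tilde\tau_M(x_i).$$

The last sum does not depend on $\alpha$. It has mean zero and variance $O(NM^{1-2\eta})=o(M^2)$, so it is at most $M$ with probability tending to one.

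For fixed $x$, the value $\Xi(x)$ is an average of $N$ independent centered variables, each of size $O(M)$ and variance $O(M)$. Bernstein's inequality gives $\Pr\{|\Xi(x)|>Q_{\min}/4\}\le2e^{-cN/M}$. The Lipschitz constant of $\Xi$ is $O(M^2)$, so a union bound over $O(M^2)$ points shows that $\|\Xi\|_\infty\le Q_{\min}/2$ with probability tending to one.

On this event $\bar Q+2\Xi$ is a probability density, and

$$0\le D_{\rm KL}(\bar Q+2\Xi\,\|\,Q_\alpha)=D_{\rm KL}(\bar Q+2\Xi\,\|\,\bar Q)+D+2\int\Xi g .$$

The first term on the right is at most the $\chi^2$ divergence, hence at most $4\|\Xi\|_2^2/Q_{\min}$. Thus $-\int\Xi g\le D/2+2\|\Xi\|_2^2/Q_{\min}$. Finally, $E\|\Xi\|_2^2\le2M/N$, so $\|\Xi\|_2^2\le4M/(\zeta N)$ with probability at least $1-\zeta/2$. ∎

**Concentration.** We follow the usual division into numerator and denominator (Ghosal et al., 2000). By Eq. (5), $Z_N\ge e^{-C_\zeta N\epsilon_N}$ with probability at least $1-\zeta$. Take $\kappa=C_\zeta$ in Lemma 1. The contribution of $r>M$ to $Z_N$ has mean at most $e^{-4M}$. With probability at least $1-\zeta$, the contribution of $\{r\le M,\ D>\omega_N\epsilon_N\}$ is at most $\exp(CM-\omega_NN\epsilon_N/2)$. Both are negligible compared with $e^{-C_\zeta N\epsilon_N}$. Since $\zeta$ is arbitrary, Theorem 1 follows. ∎

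## Appendix B. Selective learners in the density model

For a finite set $J$ of modes, the law of $(\alpha_\mu)_{\mu\in J}$ under any selective learner satisfies

$$\Pi_J\le\bigotimes_{\mu\in J}(p_\mu+\delta_0).\tag{6}$$

Indeed, expanding the product gives each possible active subset of $J$ the weight one. This is the only property of the learner used in the next lemma.

**Lemma 2.** *For almost every $\eta>1/2$, every $\ell$, and almost every QFT target, there are $c>0$ and infinitely many $R=2^j$ with*

$$V(cR^{1-2\eta})\le\exp\big(-\tfrac1{20}R\log\log R\big).$$

*Proof.* Let $J=\{R+1,\dots,2R\}$, $\sigma=R^{-\eta}$, and $w=j^{-1/4}$. Let $\gamma\le1/4$ be the reciprocal of an integer, to be fixed below.

*Step 1: at most scales, the priors have no structure.* Let $F_\mu$ consist of the quantiles of the measure $p_\mu+\delta_0$ at the levels $w,2w,\dots$ below $2$. It has at most $2/w$ points, and any interval that avoids it has $(p_\mu+\delta_0)$-mass at most $w$.

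Call $\mu$ *irregular* if two points of $F_\mu$ are at a distance in $[\gamma\sigma,\sigma/\gamma]$. A given pair of points does this for a set of $\eta$ of length at most $2\log(1/\gamma)/\log R$. So the fraction of irregular modes in $J$, integrated over $\eta$, is $O(w^{-2}/j)=O(j^{-1/2})$. By Fatou's lemma, for almost every $\eta$ and every $\gamma$, there are infinitely many $j$ with at most $R/8$ irregular modes. Fix such an $\eta$, and consider only these $j$.

*Step 2: small divergence constrains the coefficients.* Suppose that $D(\alpha)\le\frac13Q_{\min}\gamma^2R\sigma^2$. We have

$$D=\int\bar Q\,(e^{-g}-1+g)\ge\tfrac13Q_{\min}\int\min(g^2,|g|).$$

Splitting at $|g|=1$ gives $g=g_1+g_2$ with $\|g_1\|_2^2+\|g_2\|_1\le\gamma^2R\sigma^2$. The coefficients of $g_1$ on $J$ have Euclidean norm at most $\gamma\sigma\sqrt R$.

For $g_2$ we use Maurey's sampling argument (Pisier, 1981). Let $\mathbf e(x)=(e_\mu(x))_{\mu\in J}$, so that $|\mathbf e(x)|^2\le2R$. The coefficient vector of $g_2$ on $J$ is the mean of a random vector of the form $\pm\gamma^2R\sigma^2\mathbf e(x)$. The average of $k=\lceil R^2\sigma^2\rceil$ independent copies has mean square error at most

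$$2\gamma^4R^3\sigma^4/k\le\gamma^2\sigma^2R/4.$$

Rounding each $x$ to a grid of spacing $R^{-3}$ adds an error $O(\sigma^2R^{-1/2})$. So, for large $R$, the coefficient vector lies within $\gamma\sigma\sqrt R$ of a set $\mathcal A$ that does not depend on the target. Because $\eta>1/2$,

$$|\mathcal A|\le(2R^3)^k=e^{o(R)}.$$

The coefficients of $g$ are $\alpha_\mu-\bar\alpha_\mu$. Hence $|\alpha_J-\bar\alpha_J-a|\le2\gamma\sigma\sqrt R$ for some $a\in\mathcal A$. For this $a$, all but at most $R/4$ modes satisfy

$$\alpha_\mu\in I_\mu(a):=\bar\alpha_\mu+a_\mu+[-4\gamma\sigma,4\gamma\sigma].$$

*Step 3: most of these intervals have small mass.* Fix $a\in\mathcal A$ and a mode $\mu$ that is not irregular. If $|\bar\alpha_\mu|\le\sigma/4\gamma$, then $I_\mu(a)$ lies in the interval of length $\sigma/\gamma$ centered at $a_\mu$. The points of $F_\mu$ in that interval have diameter less than $\gamma\sigma$. So $I_\mu(a)$ can meet $F_\mu$ only if $|\bar\alpha_\mu|>\sigma/4\gamma$, or if $\bar\alpha_\mu$ falls in one fixed interval of length $9\gamma\sigma$.

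On $J$, the ratio $\sigma_\mu/\sigma$ is bounded above and below. We can therefore fix $\gamma=\gamma(\eta,\ell)$ so that this event has probability at most $1/8$. By Hoeffding's inequality, it occurs for more than $R/4$ of these modes with probability at most $e^{-R/32}$. A union bound over $\mathcal A$ and the Borel–Cantelli lemma show that, almost surely and for large $j$, this happens for no $a\in\mathcal A$.

*Step 4: counting.* Every $\alpha$ in Step 2 now has an $a\in\mathcal A$ and a set of at least $R-R/8-R/4-R/4=3R/8$ modes on which $\alpha_\mu\in I_\mu(a)$ and $I_\mu(a)$ avoids $F_\mu$. Apply Eq. (6) to each such set. There are at most $2^R$ sets, so

$$V\big(\tfrac13Q_{\min}\gamma^2R^{1-2\eta}\big)\le|\mathcal A|\,2^R\,w^{3R/8}=\exp\big(-\tfrac3{32}R\log\log R+O(R)\big).\tag{7}$$

This proves the lemma. ∎

**Proof of Theorem 2(a).** For every $\epsilon$, we have $e^{-\mathcal D_a(N)}\le V(\epsilon)+e^{-N\epsilon}$. Take $R$ and $\epsilon=cR^{1-2\eta}$ from Lemma 2, and $N=\lceil R^{2\eta}\log\log R\rceil$. Then $\mathcal D_a(N)\ge c'R\log\log R\ge c''N\epsilon_N$.

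**Proof of Theorem 2(b).** The argument compares prior masses, as in Castillo (2008). Suppose that the posterior concentrates at a rate $o(\epsilon_N)$. Then, for every $\kappa>0$, the posterior mass of $\{D\le\kappa\epsilon_N\}$ tends to one in probability. Put $n_i=2^i$ and $V_i=V(\kappa\epsilon_{n_i})$. The latter is positive for large $i$.

Apply Eq. (5), with $N=n_{i+1}$, to the prior conditioned on $\{D\le\kappa\epsilon_{n_i}\}$. With probability at least $3/4$,

$$Z_N\ge V_i\exp(-8\kappa n_i\epsilon_{n_i}-4).$$

So, for large $i$ and with probability at least $1/2$, the contribution of $\{D\le\kappa\epsilon_N\}$ to $Z_N$ is at least half of this bound. That contribution has mean at most $V_{i+1}$. Hence

$$V_{i+1}\ge\tfrac14V_i\exp(-8\kappa n_i\epsilon_{n_i}-4).$$

The sequence $n_i\epsilon_{n_i}$ grows geometrically. Iterating gives $V_i\ge\exp(-C\kappa n_i\epsilon_{n_i})$ for large $i$, where $C$ depends only on $\eta$.

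Now take $R$ from Lemma 2 and the first $i$ with $n_i\ge R^{2\eta}\log\log R$. Then $\epsilon_{n_i}=O(R^{1-2\eta})$ and $n_i\epsilon_{n_i}=O(R\log\log R)$. For small $\kappa$, the lower bound on $V_i$ contradicts Lemma 2.

**Proof of Theorem 2(c).** Use Lemma 1 with $\zeta=1/4$, and Markov's inequality for the contribution of $r>M$. With probability at least $1/2$,

$$Z_N\le4P(r>M)+e^{CM}\int e^{-ND/2}\,d\Pi\le4P(r>M)+e^{CM-\mathcal D_a(N)/2}.$$

Here $C$ does not depend on $\kappa$. For small $\kappa$, and along the subsequence in (a), the right side is at most $e^{-cN\epsilon_N}$. Since $E(\log Z_N)_+\le1$, we get $\mathcal D(N)\ge cN\epsilon_N/2-1$ along that subsequence. The claim about $\Lambda$ follows from

$$\mathcal D(N)=\sum_{n<N}\Lambda(n),\qquad\sum_{n_0\le n<N}\epsilon_n\sim2\eta\,N\epsilon_N,\tag{8}$$

where $n_0$ is any fixed large integer. ∎

**Proof of Eq. (3).** Take $F_\mu=\{0\}$, so that no mode is irregular. An interval of length $8\gamma\sigma$ that avoids zero has mass at most $w=CR^{\beta-\eta}$. Steps 2–4 then bound the left side of Eq. (7) by $e^{-cR\log R}$ for all large $j$. Argue as in (a), with $R^{2\eta}\log R$ of order $N$. ∎

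## Appendix C. The white noise model

The rescaled sample means are $y_\mu=t_\mu+z_\mu$, with independent standard normal $z_\mu$. In this appendix, expectations include the average over QFT targets.

If $\mu/R_N\to v$, then $y_\mu/\sqrt L$ converges in law to $Y_v=sv^{-\eta}G$, with $G$ standard normal. We have $E(s^2G^2/2)^{1/2\eta}=(2\eta-1)C_*$. Integrating first over $v$ gives, for $\theta>0$,

$$\int_0^\infty E[Y_v^2;\,Y_v^2\le2\theta]\,dv=2\theta^{1-1/2\eta}C_*,\qquad\int_0^\infty E\min(Y_v^2/2,1)\,dv=2\eta\,C_*.\tag{9}$$

### C.1 Proof of Theorem 3(a)

**One mode.** Fix $0<\gamma<1$; constants may now depend on it. Define

$$m(y)=\int e^{-(y-u)^2/2}q(u)\,du,\qquad\nu_y(du)=\frac{e^{-(y-u)^2/2}q(u)\,du}{m(y)},\qquad b(y)=\frac{y^2}2+\log m(y).$$

Thus $\nu_y$ is the posterior of an active mode, and $b$ is its log Bayes factor. Put

$$h(y)=\log L+\log(2+|y|),\qquad f(y)=y^2\,\mathbf 1\{y^2\le2(1+\gamma)L\}.$$

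The first bound in Eq. (4) gives $-\log m\le L+Ch$. The third, with the symmetry of $q$, gives $-\log m\le y^2/2+C\log L$. Since $m\le1$,

$$(y^2/2-L)_+-Ch(y)\le b(y)\le y^2/2.\tag{10}$$

For $0<\kappa\le1$, Jensen's inequality gives

$$\frac\kappa2\int(u-y)^2d\nu_y\le\log\int e^{-(1-\kappa)(u-y)^2/2}q(u)\,du-\log m(y).$$

With $\kappa=1$, this shows that $\int(u-y)^2d\nu_y\le y^2+C\log L$.

If $y^2>2(1+\gamma)L$, take $\kappa=\gamma/(2+2\gamma)$ instead. For large $N$, the range $|u|\le1$ contributes at most $e^{-L}$ to the integral on the right. By Eq. (4), the range $|u|>1$ contributes at most $Ce^{-L}$. The right side is then at most $Ch$. Altogether,

$$\int(u-y)^2d\nu_y\le\min\{f(y)+Ch(y),\ y^2+C\log L\}.\tag{11}$$

**The model order.** Let $R=\lceil R_N\sqrt L\rceil$, and put

$$H=\sum_{\mu\le R}h(y_\mu),\qquad T=\sum_{\mu>R}t_\mu^2,\qquad W=\sup_{r\ge R}\sum_{R<\mu\le r}(z_\mu^2-2).$$

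For $\mu\le R$ we have $Eh(y_\mu)\le C[\log L+\log(R/\mu)]$, so $EH=O(R\log L)$. Also $ET=O(R_NL^{3/2-\eta})$. Since $Ee^{(z^2-2)/4}<1$, the maximal inequality for supermartingales gives $EW\le4$. Hence $R$, $EH$, $ET$, and $EW$ are all $o(R_NL/\log L)$.

Let $\hat P(r)$ be the posterior of $r$, let $\pi_\mu=\hat P(r\ge\mu)$, and let $b_\mu=b(y_\mu)$. We have $\hat P(r)\propto\exp(-4r+\sum_{\mu\le r}b_\mu)$, which has a finite mean almost surely by Eq. (10). Comparing with the term $r=R$,

$$\log\frac1{\hat P(r)}\ge4(r-R)+\sum_{\mu\le R}b_\mu-\sum_{\mu\le r}b_\mu .$$

Average this over $\hat P$. Because $\sum_{r\ge1}e^{-r}<1$, the entropy of $\hat P$ is at most its mean $\sum_\mu\pi_\mu$. Therefore

$$\sum_{\mu\le R}(1-\pi_\mu)b_\mu+3\sum_\mu\pi_\mu\le4R+\sum_{\mu>R}\pi_\mu b_\mu .$$

Now $b_\mu\le t_\mu^2+z_\mu^2$, and averaging the definition of $W$ over $\hat P$ gives $\sum_{\mu>R}\pi_\mu z_\mu^2\le W+2\sum_{\mu>R}\pi_\mu$. With Eq. (10), we obtain

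$$\sum_{\mu\le R}(1-\pi_\mu)(y_\mu^2/2-L)_++\sum_{\mu>R}\pi_\mu\le4R+CH+T+W.\tag{12}$$

**The loss.** By convexity of the divergence, $\langle\Lambda(N)\rangle$ is at most the expected posterior mean of $D$. That is,

$$2N\langle\Lambda(N)\rangle\le E\sum_\mu\Big[\pi_\mu\int(u-t_\mu)^2d\nu_{y_\mu}+(1-\pi_\mu)t_\mu^2\Big].$$

For $\mu\le R$, use $(u-t)^2\le(1+\gamma)(u-y)^2+Cz^2$, both for the active mode and for $u=0$. Use also $y^2\le f(y)+C(y^2/2-L)_+$. By Eq. (11), the bracket is at most

$$(1+\gamma)f(y_\mu)+C\big[h(y_\mu)+z_\mu^2+(1-\pi_\mu)(y_\mu^2/2-L)_+\big].$$

For $\mu>R$, Eq. (11) bounds the bracket by $Ct_\mu^2+C\pi_\mu(z_\mu^2+\log L)$. These terms sum to at most $C[T+W+\log L\sum_{\mu>R}\pi_\mu]$. Equation (12) now gives

$$2N\langle\Lambda(N)\rangle\le(1+\gamma)\sum_{\mu\le R}Ef(y_\mu)+o(R_NL).$$

Divide by $R_NL=N\epsilon_N$. For fixed $k$, the modes $\mu\le kR_N$ form a Riemann sum with bounded integrand. The remaining modes contribute at most $Ck^{1-2\eta}+o(1)$, since $f(y)\le y^2$. Letting $k\to\infty$ and using Eq. (9),

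$$\limsup_N\langle\Lambda(N)\rangle/\epsilon_N\le(1+\gamma)^{2-1/2\eta}C_*.$$

Finally, let $\gamma\to0$. ∎

### C.2 Proof of Theorem 3(b)

Fix an integer $k\ge2$. Let $R=2^j$, $J=\{\mu:R/k<\mu\le kR\}$, and $N=\lceil R^{2\eta}\log j\rceil$. Then $L=\log j+O(1)$ and $R_N\sim R$. Put

$$w_\mu=p_\mu\big\{a:\ R^{-\eta}/2k^2\le|a|\le2k^2R^{-\eta}\big\}.$$

A given $a$ lies in this window for a set of $\eta$ of length $O(1/j)$. So the mean of $w_\mu$ over $J$, integrated over $\eta$, is $O(1/j)$. By Fatou's lemma, for almost every $\eta$ and every $k$, this mean is $O(e^{-L})$ along a subsequence of $j$. Along it, all but a fraction $O(1/L)$ of the modes in $J$ have $w_\mu\le Le^{-L}$. Call these modes *typical*.

Let $m_\mu(y)=\int e^{-(y-\sqrt Na)^2/2}p_\mu(da)$. The Occam factor is a relative entropy, and it can only decrease if we keep just $(y_\mu)_{\mu\in J}$. By Eq. (6),

$$\langle\mathcal D(N)\rangle\ge\sum_{\mu\in J}E\Big[-\log\big(e^{-y_\mu^2/2}+m_\mu(y_\mu)\big)-\tfrac12\Big].$$

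Every bracket is at least $-\log2-\frac12$.

Suppose that $\mu$ is typical and $1/k\le|y|/\sqrt L\le k$. For large $j$, a point $a$ outside the window has either $\sqrt N|a|\le\sqrt L/k^2\le|y|/k$ or $\sqrt N|a|\ge k^2\sqrt L\ge|y|+2\sqrt L$. Hence

$$m_\mu(y)\le e^{-(1-1/k)^2y^2/2}+e^{-2L}+Le^{-L},$$

and the bracket is at least $(1-1/k)^2\min(y^2/2,L)-O(\log L)$. Passing to the limit in the Riemann sum along the subsequence,

$$\limsup_N\frac{\langle\mathcal D(N)\rangle}{N\epsilon_N}\ge(1-1/k)^2\int_{1/k}^kE\big[\min(Y_v^2/2,1);\ 1/k\le|Y_v|\le k\big]\,dv .$$

As $k\to\infty$, the right side tends to $2\eta C_*$ by Eq. (9).

Each $\langle\mathcal D(n)\rangle$ is finite, as one sees from Eq. (1) with $\chi$ equal to $\Pi$ conditioned on a bounded ball. Equation (8) therefore gives $\limsup_N\langle\Lambda(N)\rangle/\epsilon_N\ge C_*$. ∎
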